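\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Q}{\mathbf Q}
\newcommand{\QE}{\mathbf Q_E^\ast}
\newcommand{\QA}{\mathbf Q_A^\ast}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\lp}{\underline p}
\newcommand{\up}{\overline p}

\begin{document}

\title{On the Identifying Power of Additive Random Utility\\ for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
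\maketitle

\begin{abstract}
For a discrete outcome, treatment, and instrument, \cite{bai2024} show that selection models that imply generalized monotonicity and leave potential outcomes unrestricted add nothing to instrument exogeneity for average treatment effects, and identify them only at infinity. Their results cover certain additive random utility models. This paper determines how far those conclusions extend to all such models. With $J$ treatments and unrestricted potential outcomes of unit range, we show that the identified set for the average potential outcome under treatment $d$ has width at least $\sum_{e\ne d}\min_z P\{D=e\mid Z=z\}$. Under generalized monotonicity, the width is this expression with the sum and the minimum interchanged. The bound cannot be improved: within any feasible ranges for the propensity scores, slightly enlarged, we construct data with finitely many instrument values that attain it for all treatments at once. Attainment is exact if mean utilities are known or the outcome takes enough values. It holds to any prescribed accuracy with unknown mean utilities and a binary outcome. In particular, for $J\ge3$, there exist data with no propensity score above $b$ at which additive random utility identifies every average treatment effect if and only if $b>1/(J-1)$. For fixed $J$, the number of instrument values required is logarithmic in the reciprocal of the gap. Finally, additive random utility has no identifying power for average potential outcomes beyond exogeneity if and only if the treatment or the instrument is binary.
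\end{abstract}

\section{Introduction}

Extending \cite{balke1997} to a multi-valued outcome, treatment, and instrument, \cite{bai2024} reach two conclusions about selection models that imply their generalized monotonicity condition and do not restrict potential outcomes. First, whenever such a model is consistent with the data, it yields the same identified set for average potential outcomes and average treatment effects (ATEs) as instrument exogeneity alone. Second, it identifies an ATE only at infinity: each of the two treatments must be taken by everyone at some value of the instrument. Their results apply to every additive random utility model (ARUM) for a binary treatment, recovering a theorem of \cite{heckman2001}. They also apply to certain ARUMs for a multi-valued treatment, including some of those in \cite{lee2020}. This paper asks what remains of the two conclusions for ARUMs in general.

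The second conclusion survives in a weaker form. Normalize the range of the outcome to one. Under generalized monotonicity, the identified set for the average potential outcome under treatment $d$ has width
\[ \min_{z}\sum_{e\ne d}P\{D=e\mid Z=z\}~. \]
We show that under any ARUM that does not restrict potential outcomes, the width is at least
\[ \sum_{e\ne d}\min_{z}P\{D=e\mid Z=z\}~. \]
This holds even if the mean utilities and the distribution of the shocks are known. An ATE can therefore be identified only if every treatment is taken by \emph{no one} at some value of the instrument. With two treatments, this is identification at infinity. With more, it is much weaker.

Our main construction shows that no better bound can be stated in terms of the ranges of the propensity scores. Within any feasible ranges, enlarged by an arbitrarily small amount, we exhibit data at which the ARUM attains the second width for all treatments simultaneously. At the same data, the width under exogeneity alone is at least one minus the upper end of the range. The construction uses finitely many instrument values and shocks with bounded support. The bound is attained exactly if the mean utilities are known, and also if they are unknown and the outcome takes sufficiently many values. With unknown mean utilities and a binary outcome, it is attained to any prescribed accuracy.

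These results yield a sharp threshold that takes the place of identification at infinity. With $J\ge3$ treatments, there are data at which the ARUM identifies every ATE and no propensity score exceeds $b$ if and only if $b>1/(J-1)$. For fixed $J$, the least number of instrument values that permits $b=(1+\delta)/(J-1)$ is of order $\log(1/\delta)$.

The first conclusion extends to all ARUMs exactly when the treatment or the instrument is binary. We also measure the extent of its failure. If the instrument moves each propensity score by at most $\tau\le1/(J-1)$, then the supremum, over all such data and finite instrument supports, of the reduction in width for an average potential outcome is $(J-2)\tau$.

Our paper differs from earlier work on multinomial selection in asking how little first-stage variation can suffice. \cite{heckman2008} and \cite{lee2018} identify ATEs using continuous instruments with large support. \cite{kamat2023} compute bounds with discrete instruments when the selection model is identified up to a finite-dimensional parameter. \cite{goff2024} characterizes the parameters that a given set of response types identifies for every outcome distribution. \cite{bai2026} compute by linear programming the largest reduction in width that a polyhedral restriction can produce when the supports are fixed. We use their measure of identifying power, but our model is a union of polyhedra over unknown mean utilities, and we solve the extremal problem in closed form over instruments with any finite number of values. The closest examples are Examples 5.1 and 5.2 of \cite{bai2024}. The first identifies the ATE away from infinity by a restriction that allows both compliers and defiers. The second shows that ordered monotonicity, with a known order, has identifying power.

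Section \ref{sec:setup} describes the setting, and Section \ref{sec:main} states the results. Section \ref{sec:ex} gives two examples of ARUMs, and Section \ref{sec:exnot} shows that the lower bound can fail for other selection models. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

We adopt the setting of \cite{bai2024}. The outcome $Y$, treatment $D$, and instrument $Z$ take values in finite sets $\cY\subset\mathbb R$, $\cD$, and $\cZ$, each with at least two elements. Every instrument value has positive probability. Write $J=|\cD|$, $K=|\cZ|$, $y^L=\min\cY$, and $y^U=\max\cY$. Potential outcomes $Y_d\in\cY$ and potential treatments $D_z\in\cD$ generate the data through $D=D_Z$ and $Y=Y_D$. A distribution $Q$ of $((Y_d)_{d},(D_z)_{z},Z)$ \emph{rationalizes} the distribution $P$ of $(Y,D,Z)$ that it induces. Define
\[ p_{yd|z}=P\{Y=y,D=d\mid Z=z\}~,\quad p_{d|z}=\sum_y p_{yd|z}~,\quad \lp_d=\min_z p_{d|z}~,\quad \up_d=\max_z p_{d|z}~. \]
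We call the $p_{d|z}$ propensity scores.

A model $\Q$ is a set of distributions $Q$. Let $\Q_0(P,\Q)$ collect those that rationalize $P$, and call $\Q$ \emph{consistent} with $P$ if there is at least one. The identified set for $\theta(Q)=(\E_Q[Y_d]:d\in\cD)$ is
\[ \Theta_0(P,\Q)=\{\theta(Q):Q\in\Q_0(P,\Q)\}~. \]
Let $w_d(P,\Q)$ and $w_{jk}(P,\Q)$ be the widths (supremum minus infimum) of the implied sets for $\E_Q[Y_d]$ and for the ATE $\E_Q[Y_j-Y_k]$, $j\ne k$, each divided by $y^U-y^L$. Note that $w_{jk}\le w_j+w_k$.

\begin{assumption}[Instrument Exogeneity]\label{as:exog}
Under $Q$, $Z$ is independent of $((Y_d)_d,(D_z)_z)$.
\end{assumption}

Let $\QE$ be the set of all $Q$ satisfying Assumption \ref{as:exog}. All our models are subsets of $\QE$.

\begin{assumption}[Unrestricted Potential Outcomes]\label{as:unres}
Whether $Q\in\QE$ belongs to $\Q$ depends only on the distribution of $(D_z)_z$ under $Q$.
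\end{assumption}

A distribution $Q$ satisfies \emph{generalized monotonicity} if for each $d$ there is an instrument value at which $d$ is taken by almost everyone who takes it at any value. Suppose that $\Q$ satisfies Assumption \ref{as:unres}, contains only such distributions, and is consistent with $P$. Then, by Lemma 2.1 and Theorems 3.1 and 3.2 of \cite{bai2024},
\begin{equation}\label{eq:gm}
\Theta_0(P,\Q)=\Theta_0(P,\QE)\qquad\text{and}\qquad w_d(P,\Q)=1-\up_d=\min_z\sum_{e\ne d}p_{e|z}~.
\end{equation}
We replace generalized monotonicity by the selection model in their Example 4.4.

\begin{assumption}[Additive Random Utility]\label{as:arum}
For some $g:\cZ\times\cD\to\mathbb R$ and some absolutely continuous random vector $U\in\mathbb R^{\cD}$, with $(U,(Y_d)_d)$ independent of $Z$,
\[ D_z=\argmax_{d\in\cD}\,\{g(z,d)+U_d\}\quad\text{for all }z\in\cZ~. \]
\end{assumption}

Let $\Q_g$ be the set of $Q$ that satisfy Assumption \ref{as:arum} with a given $g$. Let $\QA=\bigcup_g\Q_g$ be the model in which the mean utilities $g$ are unknown. For a response type $r\in\cD^{\cZ}$, define the open set
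\[ \mathcal U_g(r)=\{u\in\mathbb R^{\cD}: g(z,r_z)+u_{r_z}>g(z,d)+u_d\text{ for all $z$ and all }d\ne r_z\}~. \]
A distribution $Q\in\QE$ lies in $\Q_g$ if and only if $\mathcal U_g(r)\neq\emptyset$ for every type $r$ with positive probability. Necessity holds because ties have probability zero. For sufficiency, draw $U$ uniformly from a ball in $\mathcal U_g(r)$ given the type $r$. In particular, $\Q_g$ and $\QA$ satisfy Assumption \ref{as:unres}.

Given $g$, write $z\preceq_d z'$ if $d$ maximizes $g(z',\cdot)-g(z,\cdot)$. The next lemma shows that the data can reveal this relation.

\begin{lemma}\label{lem:reveal}
Let $Q\in\Q_0(P,\Q_g)$.
\begin{enumerate}[\rm(a)]
\item If $z\preceq_d z'$, then $D_z=d$ implies $D_{z'}=d$ with probability one.
\item If for every $e\ne d$ there is a $y\in\cY$ with $p_{ye|z'}<p_{ye|z}$, then $z\preceq_d z'$.
\end{enumerate}
\end{lemma}

Part (a) is a standard revealed preference property; see, e.g., \cite{pakes2024}. Part (b) is its contrapositive, applied one outcome value at a time as in the testable implications of monotonicity in \cite{balke1997}.

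\section{Main Results}\label{sec:main}

Our first result applies to $\QA$ and to every stronger restriction on potential treatments.

\begin{theorem}\label{thm:lower}
Suppose $\Q\subseteq\QA$ satisfies Assumption \ref{as:unres} and is consistent with $P$. Then, for all $d$ and all $j\ne k$,
\begin{equation}\label{eq:lower}
w_d(P,\Q)\ge\sum_{e\ne d}\lp_e\qquad\text{and}\qquad w_{jk}(P,\Q)\ge\sum_{e\ne j}\lp_e+\sum_{e\ne k}\lp_e~.
\end{equation}
\end{theorem}

The proof adds a hypothetical instrument value that maximally encourages $d$, and shows that each competing treatment $e$ would still retain a share of at least $\lp_e$ there.

Our second result shows that \eqref{eq:lower} is sharp. Consider prescribed ranges $[a_d,b_d]$ for the propensity scores such that
\begin{equation}\label{eq:ranges}
\sum_e a_e<1~,\qquad 0\le a_d<b_d\quad\text{and}\quad a_d+\sum_{e\ne d}b_e>1\quad\text{for all }d~.
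\end{equation}
These conditions lose almost nothing. Adding the scores at an instrument value that minimizes $p_{d|z}$ shows that every $P$ satisfies
\begin{equation}\label{eq:feasible}
\lp_d+\sum_{e\ne d}\up_e\ge1\quad\text{for all }d~.
\end{equation}
Hence, for any first stage that varies with $z$, \eqref{eq:ranges} holds with $a_d=\lp_d$ and any $b_d>\up_d$. We allow $b_d>1$.

\begin{theorem}\label{thm:sharp}
Suppose $a$ and $b$ satisfy \eqref{eq:ranges}. There is an integer $N$, depending only on $a$ and $b$, with the following property. For every $\cY$ and every $\epsilon>0$, there are a set $\cZ$ with $K=3JN$, mean utilities $g$, and a distribution $P$ with which $\Q_g$ is consistent, such that for all $d$ and all $j\ne k$:
\begin{enumerate}[\rm(a)]
\item $\lp_d=a_d$ and $\up_d<b_d$;
\item $w_d(P,\QE)\ge1-b_d$ and $w_{jk}(P,\QE)\ge2-b_j-b_k$;
\item $w_d(P,\Q_g)=\sum_{e\ne d}a_e$;
\item $w_d(P,\QA)\le\sum_{e\ne d}a_e+\epsilon$;
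\item if $|\cY|\ge2N+2$, then $w_d(P,\QA)=\sum_{e\ne d}a_e$.
\end{enumerate}
\end{theorem}

Because $w_{jk}\le w_j+w_k$, parts (c) and (e) also give equality in the bound for ATEs in \eqref{eq:lower}, and part (d) gives equality up to $2\epsilon$. Part (b) shows that the narrowing is due to the selection model.

We now explain the idea when $a=0$ and the $b_d$ are equal. Everyone must then take every treatment at some instrument value. If an individual with shock $u$ takes $d$, so does everyone whose shock $u'$ is such that $u'-u$ is largest in coordinate $d$. Low propensity scores therefore require that each of these $J$ cones have small probability, wherever in the support its vertex $u$ lies. Let $\iota_d$ be the $d$th unit vector. Consider $\sum_{t\ge1}4^{-t}\iota_{X_t}$, with digits $X_t$ that are independent and uniform on $\cD$. This is a self-similar distribution of Sierpi\'nski type. Which cone at one support point contains another is decided by the first digit at which they differ, so each cone has probability at most $\sum_{t\ge1}J^{-t}=1/(J-1)$. We use a weighted, finite truncation of this distribution.

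Almost everyone in the construction has the same potential outcomes. Exogeneity alone thus cannot tell whether different instrument values bring different individuals into a treatment. Near each support point we add $J$ small groups with other outcomes. Their movements reveal enough about $g$, through Lemma \ref{lem:reveal}, to answer this question in every ARUM that rationalizes the data.

\begin{remark}
Theorem \ref{thm:sharp} asserts the existence of extremal data. Other distributions with the same ranges may have wider identified sets. We also do not know whether exact equality under $\QA$ can always be achieved with a binary outcome.
\end{remark}

\begin{remark}\label{rem:robust}
Shocks with full support rule out exact identification with a finite instrument, since each treatment then has never-takers. The gap between parts (b) and (d), however, does not depend on bounded shocks or on empty cells. Appendix \ref{sec:robust} shows that it persists at nearby distributions with all $p_{yd|z}>0$ that are generated by shocks with full support.
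\end{remark}

\subsection{Point Identification Away from Infinity}

Suppose that a model as in Theorem \ref{thm:lower} identifies a single ATE. Then \eqref{eq:lower} forces $\lp_e=0$ for every $e$, and \eqref{eq:feasible} gives $\sum_{e\ne d}\up_e\ge1$ for every $d$. Thus no ATE is identified if all propensity scores are below $1/(J-1)$. Identification of all ATEs requires a strict inequality, with a margin that depends on the number of instrument values.

\begin{theorem}\label{thm:margin}
Suppose $J\ge3$ and $\Q\subseteq\QA$ satisfies Assumption \ref{as:unres}. If $\Q$ is consistent with $P$ and identifies every ATE at $P$, then
\[ \sum_{e\ne d}\up_e\ge1+2^{-2K-1}\quad\text{for all }d\in\cD~. \]
\end{theorem}

Theorems \ref{thm:sharp} and \ref{thm:margin} together determine which caps on the propensity scores are compatible with identification.

\begin{corollary}\label{cor:iff}
Let $J\ge3$ and $b\in(0,1]^{\cD}$. The following are equivalent:
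\begin{enumerate}[\rm(i)]
\item $\sum_{e\ne d}b_e>1$ for all $d$.
\item For some finite $\cY$ and $\cZ$, there is a $P$ with $\up_d\le b_d$ for all $d$ at which $\QA$ is consistent and identifies every ATE.
\item For $\cY=\{0,1\}$, some finite $\cZ$, and some $g$, there is a $P$ with $\up_d\le b_d$ for all $d$ at which $\Q_g$ is consistent and identifies every ATE.
\end{enumerate}
For a cap common to all treatments, {\rm(i)} says that it exceeds $1/(J-1)$.
\end{corollary}

\begin{corollary}\label{cor:K}
Let $J\ge3$ and $0<\delta<1$. The least $K$ for which statement {\rm(ii)} holds with $b_d=(1+\delta)/(J-1)$ for all $d$ satisfies
\[ \log_4\frac1{2\delta}\le K\le6J^4\Big\lceil\log_J\frac1\delta\Big\rceil~. \]
The same bounds hold for statement {\rm(iii)}.
\end{corollary}

\subsection{Identifying Power of Additive Random Utility}

We next compare $\QA$ with exogeneity alone, first holding fixed the strength of the instrument.

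\begin{corollary}\label{cor:power}
Fix $\cY$, $\cD$, and $0<\tau\le1/(J-1)$. Then, for all $d$ and all $j\ne k$,
\[ \sup\,\{w_d(P,\QE)-w_d(P,\QA)\}=(J-2)\tau~,\qquad \sup\,\{w_{jk}(P,\QE)-w_{jk}(P,\QA)\}=2(J-2)\tau~. \]
The suprema are over all finite $\cZ$ and all $P$ such that $\QA$ is consistent with $P$ and $\up_e-\lp_e\le\tau$ for every $e$.
\end{corollary}

Our last result holds the supports fixed instead.

\begin{theorem}\label{thm:dichotomy}
Fix $\cY$, $\cD$, and $\cZ$. Then $\Theta_0(P,\QA)=\Theta_0(P,\QE)$ for every $P$ with which $\QA$ is consistent if and only if $J=2$ or $K=2$.
\end{theorem}

The case $J=2$ is due to \cite{heckman2001} and \cite{bai2024}. When $K=2$, generalized monotonicity may fail, as in Example 5.3 of \cite{bai2024}, where the conclusion is obtained for each average potential outcome in one model with three treatments and a binary outcome. We show in general that the identified set is the one implied by the envelopes $\max_z p_{yd|z}$, which \cite{kitagawa2021} uses for a binary treatment.

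\section{Examples That Satisfy Assumption \ref{as:arum}}\label{sec:ex}

\begin{example}\label{ex:small}
Let $\cY=\{0,1\}$, $\cD=\{0,1,2\}$, and $\cZ=\{1,\dots,K\}$ with $K\ge3$. There are $K$ groups of equal size. Group $t$ takes treatment $0$ if $z<t$, treatment $1$ if $z=t$, and treatment $2$ if $z>t$. Everyone has $Y_0=Y_2=0$, and $Y_1=1$ exactly in the odd-numbered groups. Appendix \ref{sec:small} shows that $\QA$ is consistent with the resulting $P$ and identifies $\E_Q[Y_1]=\lceil K/2\rceil/K$, although $p_{1|z}=1/K$ for all $z$. Under exogeneity alone, the identified set is $[1/K,1-1/K]$. Selection is ordered, as in Example 5.2 of \cite{bai2024}, but here the order is learned from the data.
\end{example}

\begin{example}\label{ex:sign}
Let $\cY=\{0,1\}$ and $\cD=\{0,1,2,3\}$. Appendix \ref{sec:sign} uses the construction behind Theorem \ref{thm:sharp} to obtain a $P$ at which no treatment is ever taken by more than $34$ percent of the population. Under $\QA$, the identified set for $\E_Q[Y_1-Y_0]$ is a nonempty subset of $[0.99,1]$. Under exogeneity alone, it contains $[-0.32,0.99]$.
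\end{example}

\section{An Example That Does Not Satisfy Assumption \ref{as:arum}}\label{sec:exnot}

\begin{example}
Let $\cZ=\cD=\{0,\dots,J-1\}$, and let $\Q$ impose exogeneity and $D_z=D_0+z\pmod J$. For $J=2$, this is Example 5.1 of \cite{bai2024}. Everyone takes each treatment at exactly one instrument value, so $\E_Q[Y_d]=\sum_z\sum_y y\,p_{yd|z}$ is identified. If $D_0$ is uniform, all propensity scores equal $1/J$, and \eqref{eq:lower} fails. No $P$ has all scores below $1/J$. The infimum of the largest propensity score at which all ATEs can be identified is therefore $1$ under generalized monotonicity, $1/(J-1)$ under additive random utility, and $1/J$ under arbitrary restrictions on potential treatments.
\end{example}

\appendix

\section{Proofs of Main Results}

Relations between events are understood to hold up to null sets.

\subsection{Proof of Lemma \ref{lem:reveal}}
If $d$ uniquely maximizes $g(z,\cdot)+U$ and maximizes $g(z',\cdot)-g(z,\cdot)$, then it uniquely maximizes their sum. This proves (a). By (a) and Assumption \ref{as:exog}, any maximizer $e$ of $g(z',\cdot)-g(z,\cdot)$ satisfies
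\[ p_{ye|z}=Q\{Y_e=y,D_z=e\}\le Q\{Y_e=y,D_{z'}=e\}=p_{ye|z'}\quad\text{for all }y~. \]
Under the hypothesis of (b), the maximizer must therefore be $d$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\cN_d=\{D_z\ne d\text{ for all }z\}$. The following observation comes from the proof of Theorem 3.2 of \cite{bai2024}.

\begin{lemma}\label{lem:box}
If $\Q$ satisfies Assumption \ref{as:unres} and $Q\in\Q_0(P,\Q)$, then
\[ \Theta_0(P,\Q)\supseteq\prod_{d\in\cD}\Big(\E_Q[Y_d\mathbf 1_{\cN_d^c}]+Q(\cN_d)\,[y^L,y^U]\Big)~. \]
\end{lemma}
\begin{proof}
For each $d$, replace $Y_d$ on $\cN_d$ by an independent draw from $\{y^L,y^U\}$ with any desired mean. This preserves exogeneity and changes neither $(Y,D,Z)$ nor $(D_z)_z$.
\end{proof}

Take $Q\in\Q_0(P,\Q)$, with $g$ and $U$ as in Assumption \ref{as:arum}, and fix $d$. Subtracting $g(z,d)$ from $g(z,\cdot)$ changes no choice, so we may assume $g(z,d)=0$ for all $z$. For each $e$, let $z_e$ minimize $g(\cdot,e)$, and put $g^\ast_e=g(z_e,e)$. Let $D^\ast$ be the almost surely unique maximizer of $g^\ast+U$.

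Passing from $g(z,\cdot)$ to $g^\ast$ raises no utility and leaves that of $d$ unchanged. Hence $D_z=d$ implies $D^\ast=d$ for every $z$. When $z=z_e$, the utility of $e$ is also unchanged, so $D_{z_e}=e$ implies $D^\ast=e$. It follows that
\[ Q(\cN_d)\ge\sum_{e\ne d}Q\{D^\ast=e\}\ge\sum_{e\ne d}p_{e|z_e}\ge\sum_{e\ne d}\lp_e~. \]
This holds for every $d$ with the same $Q$, so Lemma \ref{lem:box} gives both inequalities in \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
We first construct a finite distribution whose cones have small mass. We then build $P$ from it and verify (a)--(e) in turn.

\subsubsection{Auxiliary Results}
Consider finitely many points $u^i\in\mathbb R^{\cD}$ such that $u^{i'}-u^i$ has a unique largest coordinate whenever $i'\ne i$. Define
\[ S_d(i)=\{i'\ne i:\text{the largest coordinate of }u^{i'}-u^i\text{ is }d\}~. \]
For each $i$, the sets $S_d(i)$, $d\in\cD$, partition the indices other than $i$. If two vectors have the same unique largest coordinate, so does their sum. Therefore
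\begin{equation}\label{eq:trans}
i'\in S_d(i)\quad\Longrightarrow\quad S_d(i')\cup\{i'\}\subseteq S_d(i)~.
\end{equation}
For masses $m_i$, write $m(S)=\sum_{i\in S}m_i$.

\begin{lemma}\label{lem:points}
Suppose $c_d>0$ and $\sum_{e\ne d}c_e>1$ for all $d$. There are finitely many points as above, and masses $m_i>0$ summing to one, such that
\begin{equation}\label{eq:cones}
m_i+m(S_d(i))<c_d\quad\text{for all $i$ and $d$}~.
\end{equation}
Moreover, for each $d$ there is an index $i(d)$ with $S_d(i(d))=\emptyset$ and $i(d)\in S_d(i)$ for all $i\ne i(d)$.
\end{lemma}

\begin{proof}
Put $\lambda_d=c_d/\sum_e c_e$ and $\bar\lambda=\max_d\lambda_d<1$. By hypothesis,
\[ \gamma_d:=\lambda_d\sum_{t\ge0}\bar\lambda^t=\frac{c_d}{\sum_e c_e-\max_e c_e}<c_d~. \]
Choose positive integers $L$ and $H$ with $\bar\lambda^L<\min_d(c_d-\gamma_d)$ and $2^{-H}\le\min_d\lambda_d$. The indices will be words in the alphabet $\cD$, where $k^n$ denotes $n$ repetitions of the letter $k$. We use
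\begin{itemize}
\item the words $k^L$, for $k\in\cD$, with mass $\lambda_k^L$;
\item the words $k^n j\,v$, for $j\ne k$, $1\le n\le L-1$, and $v\in\{j,k\}^H$, with mass $\lambda_k^n\lambda_j2^{-H}$.
\end{itemize}
The number of words is
\begin{equation}\label{eq:N}
N=J+J(J-1)(L-1)2^H~.
\end{equation}
Since $\lambda_k^n=\lambda_k^{n+1}+\sum_{j\ne k}\lambda_k^n\lambda_j$, downward induction shows that the words beginning with $k^n$ have total mass $\lambda_k^n$ for $1\le n\le L$. Hence the masses sum to one. Also, for $j\ne k$ and $0\le n\le L-1$, the words beginning with $k^nj$ have total mass $\lambda_k^n\lambda_j$.

To a word $i$ with letters $i_1,i_2,\dots$, assign the point $u^i=\sum_t4^{-t}\iota_{i_t}$. No word is an initial segment of another, so distinct words $i$ and $i'$ have a first position $t$ at which their letters differ. Each coordinate of $4^t(u^{i'}-u^i)$ is within $1/3$ of the corresponding coordinate of $\iota_{i'_t}-\iota_{i_t}$. The unique largest coordinate is thus $i'_t$. In other words, $S_d(i)$ consists of the words that have the letter $d$ where they first differ from $i$. The last claim of the lemma follows with $i(d)=d^L$.

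It remains to check \eqref{eq:cones}. If $i=k^L$, then $S_k(i)=\emptyset$, and $m(S_d(i))=\sum_{t=0}^{L-1}\lambda_k^t\lambda_d\le\gamma_d$ for $d\ne k$. Since $m_i\le\bar\lambda^L$, \eqref{eq:cones} holds by the choice of $L$. If $i=k^nj\,v$, there are three cases.
\begin{itemize}
\item If $d=k$, every word in $\{i\}\cup S_d(i)$ begins with $k^n$. The total mass is at most $\lambda_k^n\le\lambda_k\le\gamma_k$.
\item If $d=j$, every word in $\{i\}\cup S_d(i)$ begins with $k^tj$ for some $0\le t\le n$. The total mass is at most $\sum_{t=0}^n\lambda_k^t\lambda_j\le\gamma_j$.
\item If $d\notin\{j,k\}$, then no word beginning with $k^nj$ contains $d$. So every word in $S_d(i)$ begins with $k^td$ for some $0\le t\le n$. The choice of $H$ gives $m_i\le\bar\lambda^{n+1}\lambda_d$. The total mass is at most $\sum_{t=0}^{n+1}\bar\lambda^t\lambda_d\le\gamma_d$.
\end{itemize}
In each case the total is less than $c_d$.
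\end{proof}

\subsubsection{Proof of the Theorem}

\noindent\underline{Part 1: construct $P$ and verify (a)}

Let $s=1-\sum_e a_e>0$ and $c_d=(b_d-a_d)/s$. By \eqref{eq:ranges}, Lemma \ref{lem:points} applies. Take its $N$ points, and multiply them by a constant so large that the largest coordinate of $u^{i'}-u^i$ exceeds all others by more than $9$ whenever $i'\ne i$. Put $\mu_i=sm_i$ and $\pi_{id}=a_d+s\,m(S_d(i))$. Then
\begin{equation}\label{eq:pi}
\sum_d\pi_{id}=1-\mu_i~,\qquad \pi_{id}+\mu_i<b_d~,\qquad \pi_{i(d)d}=a_d~.
\end{equation}
Fix $\eta\in(0,1)$ with $J\eta\le\epsilon$ and $\pi_{id}+\mu_i\le b_d-\eta$ for all $i$ and $d$.

For each $i$ and $d$ there are three instrument values, with mean utilities
\[ g(z^-_{id},\cdot)=-u^i-3\iota_d~,\qquad g(z^0_{id},\cdot)=-u^i+\iota_d~,\qquad g(z^+_{id},\cdot)=-u^i+3\iota_d~. \]
Let $Z$ be uniform on these $3JN$ values and independent of everything else. Fix any $y^\circ\in\{y^L,y^U\}^{\cD}$. The population consists of the following groups, within each of which $\xi$ is uniform on $(0,1)^{\cD}$.
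\begin{itemize}
\item For each $d$, always-takers of $d$ have mass $a_d$ and potential outcomes $y^\circ$. Their shock is $\xi$ plus a sufficiently large multiple of $\iota_d$.
\item For each $i$, \emph{core} $i$ has mass $(1-\eta)\mu_i$, shock $U=u^i+\xi$, and potential outcomes $y^\circ$.
\item For each $i$ and $d$, \emph{satellite} $(i,d)$ has mass $\eta\mu_i/J$, shock $U=u^i+2\iota_d+\xi$, and $Y_e\ne y^\circ_e$ for every $e$.
\end{itemize}
The outcomes of the satellites are specified as follows. If $|\cY|\ge2N+2$, choose $2N$ distinct values $\alpha_i,\beta_i$ in $\cY\setminus\{y^L,y^U\}$, and give satellite $(i,d)$ the outcomes $Y_d=\alpha_i$ and $Y_e=\beta_i$ for $e\ne d$. Otherwise, give every satellite the outcomes $Y_e=y^L+y^U-y^\circ_e$. Let $P$ be the resulting distribution of the data. By construction, $\Q_g$ is consistent with $P$.

Call core $i$ together with its $J$ satellites \emph{cluster} $i$. It has mass $\mu_i$. At any instrument value with first index $i$, the utilities of a member of cluster $i'\ne i$ differ from $u^{i'}-u^i$ by a vector with entries in $(-3,6)$. She therefore takes the $d$ for which $i'\in S_d(i)$. Thus no one outside cluster $i$ changes treatment across these $3J$ instrument values, and a mass $\pi_{id}$ of them take $d$. Cluster $i$ chooses as follows.
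\begin{center}
\begin{tabular}{lccc}
\toprule
 & $z^-_{id}$ & $z^0_{id}$ & $z^+_{id}$\\
\midrule
core $i$ & uniform on $\cD\setminus\{d\}$ & $d$ & $d$\\
satellite $(i,d)$ & uniform on $\cD\setminus\{d\}$ & $d$ & $d$\\
satellite $(i,e)$, $e\ne d$ & $e$ & $e$ & $d$\\
\bottomrule
\end{tabular}
\end{center}
It follows that $a_d\le p_{d|z}\le b_d-\eta$ for all $z$, with $p_{d|z}=a_d$ at $z=z^-_{i(d)d}$. This proves (a).

\medskip\noindent\underline{Part 2: verify (b)}

Fix $j\ne k$. Those outside the satellites have mass $1-\eta s$ and share the same potential outcomes. We may therefore reassign treatments among them at each $z$ without changing $P$, provided that the mass taking each treatment is preserved. Spread them uniformly over an interval of length $1-\eta s$. At each $z$, cut the interval into pieces of the required lengths, with treatment $j$ at the left end and treatment $k$ at the right end. This defines $Q\in\Q_0(P,\QE)$ with
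\begin{equation}\label{eq:never}
Q(\cN_d)\ge1-\eta s-\up_d\ge1-b_d\quad\text{for }d\in\{j,k\}~.
\end{equation}
Lemma \ref{lem:box} now gives (b).

\medskip\noindent\underline{Part 3: verify (c)}

In the rest of the proof, $Q$ is an arbitrary rationalization of $P$ within the model considered. The groups of Part 1 are used only to compute $P$. Define the events
\[ B_{id}=\{D_{z^-_{id}}=d\}~,\qquad C_i=\Big(\bigcup_d B_{id}\Big)^c~. \]
Every such $Q$ has $Q(B_{id})=\pi_{id}$. It also has $Y_d=y^\circ_d$ on $B_{i(d)d}$, because no other outcome is observed with treatment $d$ at $z^-_{i(d)d}$.

Let $Q\in\Q_0(P,\Q_g)$. The definition of $g$ gives $z^-_{id}\preceq_d z^+_{ik}$ for all $d$ and $k$. By Lemma \ref{lem:reveal}(a), members of $B_{id}$ take $d$ at every $z^+_{ik}$. For fixed $i$, the events $B_{id}$ are therefore disjoint, and $Q(C_i)=\mu_i$ by \eqref{eq:pi}. The event $\{D_{z^+_{ik}}=k\}$ is contained in $B_{ik}\cup C_i$ and has probability $\pi_{ik}+\mu_i$. Hence
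\begin{equation}\label{eq:known}
\{D_{z^+_{ik}}=k\}=B_{ik}\cup C_i\quad\text{for every }k~.
\end{equation}
In particular, $\E_Q[Y_d\mathbf 1_{C_i}]=\sum_y y\,(p_{yd|z^+_{id}}-p_{yd|z^-_{id}})$ is determined by $P$.

On $C_i$, \eqref{eq:known} implies that any two coordinates of $U-u^i$ differ by at most $3$. By the scaling in Part 1, the events $C_i$ are therefore disjoint. For the same reason, a member of $C_i$ with $i\ne i(d)$ does not take $d$ at $z^-_{i(d)d}$, since $i\notin S_d(i(d))$. The events $C_{i(d)}$ and $B_{i(d)d}$ are disjoint by definition. Thus $B_{i(d)d}$ and the $C_i$ are disjoint events of total probability $a_d+s$, and their contribution to $\E_Q[Y_d]$ is determined by $P$. This gives $w_d(P,\Q_g)\le1-a_d-s=\sum_{e\ne d}a_e$. Theorem \ref{thm:lower} gives equality.

\medskip\noindent\underline{Part 4: verify (d)}

Let $Q\in\Q_0(P,\Q_h)$ for arbitrary mean utilities $h$. From here on, $\preceq_d$ refers to $h$.

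\emph{Step 1: relations revealed by the data.} For $e\ne d$, the probability $P\{Y\ne y^\circ_e,D=e\mid Z=z\}$ is the mass of satellites that take $e$ at $z$. Evaluate it at $z^-_{id}$, $z^0_{ik}$, and $z^+_{id}$, for any $k$. The satellites outside cluster $i$ contribute the same amount at all three values. Those in cluster $i$ contribute, respectively,
\[ \Big(1+\frac1{J-1}\Big)\frac{\eta\mu_i}J~,\qquad\frac{\eta\mu_i}J~,\qquad0~. \]
These amounts are strictly decreasing, so Lemma \ref{lem:reveal}(b) yields
\begin{equation}\label{eq:order}
z^-_{id}\preceq_d z^0_{ik}\preceq_d z^+_{id}\quad\text{for all }i,d,k~.
\end{equation}

\emph{Step 2: individuals who take every treatment.} By \eqref{eq:order}, members of $B_{id}$ take $d$ at every $z^0_{ik}$. So, for fixed $i$, the events $B_{id}$ are again disjoint, and $Q(C_i)=\mu_i$. Define
\[ A_{ik}=C_i\cap\{D_{z^0_{ik}}=k,\ Y_k=y^\circ_k\}~,\qquad A_i=\bigcap_k A_{ik}~. \]
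The event $\{D_{z^0_{ik}}=k\}$ contains $B_{ik}$ and is disjoint from $B_{ie}$ for $e\ne k$. Therefore
\begin{equation}\label{eq:Aik}
Q(A_{ik})=p_{y^\circ_kk|z^0_{ik}}-p_{y^\circ_kk|z^-_{ik}}=(1-\eta)\mu_i~.
\end{equation}
Each $C_i\setminus A_{ik}$ thus has probability $\eta\mu_i$, and so $Q(A_i)\ge(1-J\eta)\mu_i$.

\emph{Step 3: disjointness.} We claim that, for any $z$ and $d$,
\begin{equation}\label{eq:claim}
Q(A_i\cap\{D_z=d\})>0\quad\Longrightarrow\quad p_{d|z}\ge\pi_{id}~.
\end{equation}
An individual in this event takes $d$ at $z$ and takes each $e\ne d$ at $z^0_{ie}$. Using \eqref{eq:order} for the last inequality, her shock satisfies
\[ h(z,d)-h(z,e)\ \ge\ U_e-U_d\ \ge\ h(z^0_{ie},d)-h(z^0_{ie},e)\ \ge\ h(z^-_{id},d)-h(z^-_{id},e)~. \]
Hence $z^-_{id}\preceq_d z$, and \eqref{eq:claim} follows from Lemma \ref{lem:reveal}(a).

Now let $i'\in S_d(i)$. By the table in Part 1 and \eqref{eq:trans},
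\[ p_{d|z^0_{i'd}}=\pi_{i'd}+(1-\eta+\eta/J)\mu_{i'}<\pi_{i'd}+\mu_{i'}\le\pi_{id}~. \]
By \eqref{eq:claim}, $A_i$ is disjoint from $\{D_{z^0_{i'd}}=d\}$, an event that contains both $A_{i'}$ and $B_{i'd}$. Every $i'\ne i$ belongs to some $S_d(i)$, so the events $A_i$ are pairwise disjoint. Taking $i'=i(d)$ shows that $A_i$ is disjoint from $B_{i(d)d}$ for $i\ne i(d)$. For $i=i(d)$, this holds because $A_i\subseteq C_i$.

We have $Y_d=y^\circ_d$ on $B_{i(d)d}$ and on every $A_i$. Consequently,
\begin{equation}\label{eq:mass}
Q\{Y_d=y^\circ_d\}\ \ge\ a_d+\sum_iQ(A_i)\ \ge\ a_d+s-\epsilon~.
\end{equation}
This holds for every $Q\in\Q_0(P,\QA)$. Thus $w_d(P,\QA)\le1-a_d-s+\epsilon$, which is (d).

\medskip\noindent\underline{Part 5: verify (e)}

Suppose $|\cY|\ge2N+2$, and let $Q$ be as in Part 4. Define $F_{id}=\{D_{z^+_{id}}=d,\ Y_d=\alpha_i\}$. By \eqref{eq:order}, $F_{id}$ contains $\{D_{z^0_{ik}}=d,\ Y_d=\alpha_i\}$ for every $k$. In Part 1, only satellite $(i,d)$ has $Y_d=\alpha_i$, so both events have probability $\eta\mu_i/J$. They therefore coincide, and members of $F_{id}$ take $d$ at every $z^0_{ik}$.

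It follows that $F_{id}$ is disjoint from $F_{ie}$, $B_{ie}$, and $A_{ie}$ for $e\ne d$. It is disjoint from $A_{id}$ because $\alpha_i\ne y^\circ_d$, and from $B_{id}$ because $p_{\alpha_id|z^-_{id}}=0$. Hence $C_i\setminus\bigcup_dF_{id}$ has probability $(1-\eta)\mu_i$ and contains every $A_{ik}$. By \eqref{eq:Aik}, each $A_{ik}$ equals this event, so $Q(A_i)=(1-\eta)\mu_i$. The first inequality in \eqref{eq:mass} and exogeneity now give
\[ Q\{Y_d=y^\circ_d\}\ge a_d+(1-\eta)s~,\qquad Q\{Y_d=y\}\ge p_{yd|z^+_{id}}\quad\text{for all $i$ and }y\in\{\alpha_i,\beta_i\}~. \]
These lower bounds concern distinct outcome values and do not depend on $Q$. The two bounds for index $i$ sum to $\eta\mu_i$, so all of them sum to $a_d+s$. Therefore $w_d(P,\QA)\le1-a_d-s=\sum_{e\ne d}a_e$, and Theorem \ref{thm:lower} gives equality. \qed

\subsection{Proof of Theorem \ref{thm:margin}}
Take $Q\in\Q_0(P,\Q)$ and $g$ with $Q\in\Q_g$. Since every ATE is identified, Lemma \ref{lem:box} gives $Q(\cN_e)=0$ for all $e$. Thus every type with positive probability takes every treatment.

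The array $(p_{e|z})_{e,z}$ is a convex combination of the arrays $(\mathbf 1\{r_z=e\})_{e,z}$ of these types, which lie in an affine space of dimension $K(J-1)$. By Carath\'eodory's theorem, it is a combination of $n\le K(J-1)+1$ of them, say those of $r^1,\dots,r^n$, with weights $m_i>0$. The sets $\mathcal U_g(r^i)$ are open and nonempty. We may therefore choose $u^i\in\mathcal U_g(r^i)$ so that $u^{i'}-u^i$ has distinct coordinates whenever $i'\ne i$. Define $S_e(i)$ from these points as before.

For each $i$ and $e$, there is a $z$ with $r^i_z=e$. Every $i'\in S_e(i)$ then has $r^{i'}_z=e$ as well, so
\[ m_i+m(S_e(i))\le\up_e~. \]
Fix $d$ and put $\delta=\sum_{e\ne d}\up_e-1$. Sum the last display over $e\ne d$ and use $\sum_em(S_e(i))=1-m_i$ to obtain
\begin{equation}\label{eq:growth}
(J-2)m_i\le\delta+m(S_d(i))~.
\end{equation}
Fix some $f\ne d$, and number the types so that $u^i_d-u^i_f$ is decreasing in $i$. Then $S_d(i)\subseteq\{1,\dots,i-1\}$. Taking $i=1$ in \eqref{eq:growth} shows that $\delta>0$. With $M_i=m_1+\dots+m_i$, $M_0=0$, and $\rho=(J-1)/(J-2)$, \eqref{eq:growth} gives $\delta+M_i\le\rho(\delta+M_{i-1})$. Hence $1<\delta+M_n\le\rho^n\delta$. Finally, $\rho\le2$ and $\rho^{J-1}\le4$ for $J\ge3$, so $\rho^n\le2\cdot4^K$. \qed

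\subsection{Proof of Corollary \ref{cor:iff}}
Theorem \ref{thm:margin} shows that each of (ii) and (iii) implies (i). Under (i), condition \eqref{eq:ranges} holds with $a=0$. Parts (e) and (c) of Theorem \ref{thm:sharp} then give (ii) and (iii), respectively. \qed

\subsection{Proof of Corollary \ref{cor:K}}
Theorem \ref{thm:margin} gives $\delta\ge2^{-2K-1}$, which is the lower bound. For the upper bound, apply the construction with $a=0$. In Lemma \ref{lem:points}, $\lambda_d=1/J$ and $c_d-\gamma_d=\delta/(J-1)$. We may take $L=1+\lceil\log_J(1/\delta)\rceil$ and $H=\lceil\log_2J\rceil$. Since $2^H<2J$, \eqref{eq:N} gives $N\le2J^3\lceil\log_J(1/\delta)\rceil$, and $K=3JN$. \qed

\subsection{Proof of Corollary \ref{cor:power}}
Under exogeneity, the distribution of $Y_d$ on $\{D_z=d\}$ is known for each $z$. Thus $w_d(P,\QE)\le1-\up_d$, as in \cite{manski1990}. Fix $f\ne d$. Applying \eqref{eq:feasible} to $f$ gives
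\[ 1-\up_d-\sum_{e\ne d}\lp_e\le\sum_{e\notin\{d,f\}}(\up_e-\lp_e)\le(J-2)\tau~. \]
Together with Theorem \ref{thm:lower} and $w_{jk}\le w_j+w_k$, this bounds both suprema from above.

Conversely, take $0<s<(J-1)\tau$, and let $a_d=(1-s)/J$ and $b_d=a_d+\tau$. These satisfy \eqref{eq:ranges}. By Theorem \ref{thm:sharp}(a), (b), and (d), there is an admissible $P$ at which the reduction is at least $s-\tau-\epsilon$ for each average potential outcome, and at least twice that for each ATE. Let $s\uparrow(J-1)\tau$ and $\epsilon\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}}
If $\cD=\{0,1\}$, a value of $z$ that maximizes $g(z,d)-g(z,1-d)$ maximally encourages $d$. Every $Q\in\QA$ then satisfies generalized monotonicity, and \eqref{eq:gm} applies.

Next let $\cZ=\{0,1\}$, and take $g$ such that $\Q_g$ is consistent with $P$. Put $\Delta_d=g(1,d)-g(0,d)$. The set $\mathcal U_g((d,e))$ is nonempty if and only if $d=e$ or $\Delta_d<\Delta_e$. Indeed, for $d\ne e$, the other coordinates of $u$ can be made very negative, and the remaining requirement is
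\[ g(0,e)-g(0,d)<u_d-u_e<g(1,e)-g(1,d)~. \]
For $x=(y,d)$ and $x'=(y',e)$, call $(x,x')$ admissible if $x=x'$ or $\Delta_d<\Delta_e$. Under any $Q\in\Q_0(P,\Q_g)$, the joint distribution of $(Y_{D_0},D_0)$ and $(Y_{D_1},D_1)$ is a coupling of $(p_{yd|0})$ and $(p_{yd|1})$ supported on admissible pairs. Conversely, every such coupling comes from some $Q\in\Q_0(P,\Q_g)$, obtained by filling in the remaining potential outcomes arbitrarily.

Among these couplings, choose one with the largest mass on the diagonal. Suppose that for some $x=(y,d)$ its mass at $(x,x)$ is below $\min_zp_{yd|z}$. Then it has positive mass at $(x',x)$ and $(x,x'')$ for some $x',x''\ne x$. The pair $(x',x'')$ is admissible by transitivity. Moving a little mass from the first two pairs to $(x,x)$ and $(x',x'')$ preserves the marginals and increases the diagonal mass, a contradiction. The corresponding $Q$ therefore satisfies
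\[ Q(\{Y_d=y\}\cap\cN_d^c)=p_{yd|0}+p_{yd|1}-\min_zp_{yd|z}=\max_zp_{yd|z}=:\nu_{yd}~. \]
By Lemma \ref{lem:box}, $\Theta_0(P,\Q_g)$ contains
\[ \prod_d\Big(\sum_yy\,\nu_{yd}+\Big(1-\sum_y\nu_{yd}\Big)[y^L,y^U]\Big)~. \]
This set contains $\Theta_0(P,\QE)$, because every $Q'\in\Q_0(P,\QE)$ has $Q'\{Y_d=y\}\ge\nu_{yd}$. Since $\Q_g\subseteq\QA\subseteq\QE$, the three identified sets coincide.

Finally, let $J\ge3$ and $K\ge3$. Use Example \ref{ex:small}, with $y^L$ and $y^U$ in place of $0$ and $1$, and let any further treatments be taken by no one. Any ARUM that rationalizes these data is also an ARUM on the three treatments that are taken. The argument in Appendix \ref{sec:small} therefore applies and shows that the identified sets differ. \qed

\section{Details of Examples and Remarks}

\subsection{Details of Example \ref{ex:small}}\label{sec:small}
With $g(z,d)=zd$, the type of group $t$ arises without ties from $u=(0,1/2-t,-2t)$. Hence $\QA$ is consistent with $P$.

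Let $Q\in\Q_0(P,\Q_h)$ for any $h$. From $z$ to $z+1$, both $p_{00|z}$ and one of the probabilities $p_{y1|z}$ fall. From $z+1$ to $z$, both $p_{02|z}$ and one of the probabilities $p_{y1|z}$ fall. Lemma \ref{lem:reveal}(b) gives $z\preceq_2z+1$ and $z+1\preceq_0z$. Thus $h(z,1)-h(z,0)$ and $h(z,2)-h(z,1)$ are nondecreasing in $z$. Anyone who takes treatment $1$ at two instrument values therefore takes it at all values in between. No one takes it at two consecutive values, because the observed values of $Y_1$ differ. The $K$ events $\{D_z=1\}$ are thus disjoint. Each has probability $1/K$, so they partition the population and $\E_Q[Y_1]=\lceil K/2\rceil/K$.

Under exogeneity alone, $Q\{Y_1=y\}\ge1/K$ for $y=0,1$. Conversely, let one group of mass $1/K$, with $Y_1=1$, take treatment $1$ at all odd $z$. Let another, with $Y_1=0$, take it at all even $z$. At each $z$, divide everyone else between treatments $0$ and $2$ in the observed proportions, and set $Y_0=Y_2=0$. This rationalizes $P$ with $Q(\cN_1)=1-2/K$. Lemma \ref{lem:box} shows that the identified set is $[1/K,1-1/K]$.

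\subsection{Details of Example \ref{ex:sign}}\label{sec:sign}
In the proof of Theorem \ref{thm:sharp}, take $a=0$, $b_d=0.34$, $\epsilon=0.005$, $y^\circ_1=1$, and $y^\circ_0=0$. By \eqref{eq:mass}, every rationalizing ARUM has $\E_Q[Y_1]\ge0.995$ and $\E_Q[Y_0]\le0.005$. Now start from the distribution in \eqref{eq:never} with $\{j,k\}=\{0,1\}$, and set $Y_1=0$ on $\cN_1$ and $Y_0=1$ on $\cN_0$. This gives an exogenous rationalization whose ATE is at most $0.34-0.66=-0.32$. The identified set under exogeneity is convex, so it contains $[-0.32,0.99]$.

\subsection{Details of Remark \ref{rem:robust}}\label{sec:robust}
Replace a fraction $t$ of the population in Theorem \ref{thm:sharp} by individuals with standard normal shocks and independent, uniformly distributed potential outcomes. Keep $g$ and the distribution of $Z$. The resulting $P_t$ has positive cell probabilities and is generated by shocks with full support. Mixing any rationalization of $P$ with the new group shows that $w_d(P_t,\QE)\ge(1-t)\,w_d(P,\QE)$.

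For a fixed distribution of $Z$, the model $\QA$ is compact, because $\Q_g$ is compact and depends on $g$ only through a subset of $\cD^{\cZ}$. Any limit point as $t\downarrow0$ of distributions in $\Q_0(P_t,\QA)$ therefore lies in $\Q_0(P,\QA)$. Hence $\limsup_{t\downarrow0}w_d(P_t,\QA)\le w_d(P,\QA)$. The same arguments apply to $w_{jk}$.

\end{document}
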